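# When Is Every Failure Bad News? Order Preserving Priors for Hazard Rates

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Suppose that a unit recorded as censored turns out to have failed at the recorded time. We ask which priors guarantee that this correction lowers the Bayes estimate of the hazard rate at no age, whatever the other right censored data. Among priors on positive increasing hazard rates with finite moments, the guarantee holds exactly when all finite dimensional distributions are multivariate totally positive of order two. If such a prior has no fixed discontinuities and has locally bounded marginal densities, it must be carried by a one-parameter family of hazard rates which never cross.

A positive extended gamma prior gives the guarantee if and only if its shape function grows, after time zero, solely by jumps of size at least one. Placing such jumps on a dense set yields a prior which gives the guarantee and is consistent for complete samples from increasing hazard rates, under a logarithmic moment condition. When delayed entry is allowed, the one-parameter conclusion extends from increasing paths to paths of finite mean $p$-variation with $p<2$. It fails for $p=2$.

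## 1. INTRODUCTION

Dykstra and Laud (1979) introduced the extended gamma process as a prior over increasing hazard rates. They read their posterior as a reliability engineer would: losses (censored observations) push the hazard rate down, and deaths push it up. They did not ask whether this remains true of each observation when the others are held fixed.

It does not. Take the prior used in their simulations, and suppose eleven units are followed to time 1, at which one dies. If a second unit is then found to have died at time 1, the estimated hazard rate falls at every age up to 0.65 (see Section 5). Isotonic estimates of the type studied by Marshall and Proschan (1965) cannot behave in this way, since they are maxima of minima of ratios of deaths to time on test. It is natural to ask whether a different prior would remove the reversal.

Later work on the model has gone in other directions. Lo and Weng (1989) passed to general kernels, and Ho (2006) simplified the posterior. De Blasi, Peccati and Prünster (2009) and Donnet, Rivoirard, Rousseau and Scricciolo (2017) studied large samples.

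The closest earlier results come from the theory of positive dependence. Whitt (1979), Milgrom (1981), and Fahmy, Pereira, Proschan and Shaked (1982) connect monotone updating with total positivity of the likelihood. Milgrom and Weber (1982) obtain monotone conditional expectations for affiliated variables, and Shaked and Spizzichino (1998) treat conditionally independent lifetimes. The sufficiency of total positivity in our problem follows by the methods of this literature.

We prove two things which, to our knowledge, are new. Both assume positive hazard rates with finite moments.

First, for increasing hazard rates total positivity of the prior is also necessary. The difficulty is that a right censored sample cannot examine one age without accumulating exposure at all earlier ages.

Second, a totally positive increasing process with no fixed discontinuities and locally bounded marginal densities is a function of a single random variable. No Markov property or independence of increments is assumed. Within this class, a prior able to learn both of two crossing hazard rates must sometimes treat a death as good news. The theorem asserts that such samples exist; it does not say how often they occur.

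## 2. ORDER PRESERVING PRIORS

Throughout, a prior is the law of a process $r(t)$, $t>0$, with strictly positive left continuous paths, such that

$$E\sup_{0<t\le T}r(t)^k<\infty\qquad\text{for all } T,k>0. \tag{2.1}$$

We set $r(0)=0$ and $H(t)=\int_0^t r(s)\,ds$. "Increasing" and "decreasing" are meant in the weak sense.

A sample consists of times $x_1,\dots,x_n>0$, each marked as a death ($\delta_i=1$) or a loss ($\delta_i=0$). Let $Y(s)$ be the number at risk at age $s$. The posterior has density, with respect to the prior, proportional to

$$L=\prod_{i=1}^n r(x_i)^{\delta_i}\,\exp\Big[-\int_0^\infty Y(s)r(s)\,ds\Big]. \tag{2.2}$$

Dykstra and Laud consider two estimates, the posterior mean and the hazard rate of the predictive distribution:

$$\hat r(t)=\frac{E[r(t)L]}{E[L]},\qquad r^*(t)=\frac{E[r(t)e^{-H(t)}L]}{E[e^{-H(t)}L]}. \tag{2.3}$$

As they point out, $r^*(t)$ equals $\hat r(t)$ computed with one more loss at $t$.

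We call a prior *order preserving* if, for every sample and every $t$, changing a loss into a death at the same time does not lower $\hat r(t)$. Ties are allowed, but nothing depends on them. By (2.1) the estimates are jointly left continuous in the $x_i$, so a reversal persists when the times are moved slightly to the left.

A function $f\ge0$ is *multivariate totally positive of order two* (MTP₂) if

$$f(x)f(y)\le f(x\wedge y)f(x\vee y).$$

A random vector is MTP₂ if its cell probabilities form an MTP₂ function whenever each axis is cut into finitely many intervals of the form $(a,b]$. A prior is MTP₂ if every vector $(r(t_1),\dots,r(t_d))$ is. We use three standard facts.

**(P1)** A positive function on a box is MTP₂ if the mixed second differences, or mixed second derivatives, of its logarithm are nonnegative. The property is preserved by taking products, by multiplying by nonnegative functions of single coordinates, and by summing out coordinates. A vector with an MTP₂ density is MTP₂ (Karlin and Rinott (1980)).

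**(P2)** Under an MTP₂ probability function on a finite grid, increasing functions have nonnegative covariance (Fortuin, Kasteleyn and Ginibre (1971)).

**(P3)** The class of MTP₂ vectors is closed under continuous increasing transformations of the coordinates, and under convergence in distribution. Both follow from the definition. For the second, begin with cut points which are not atoms of the limit, and then use right continuity.

## 3. INCREASING HAZARD RATES

The proofs of the two theorems of this section are in Section 6.

**THEOREM 3.1** For a prior with increasing paths, the following are equivalent.

(a) The prior is order preserving.

(b) Changing a loss into a death never lowers $r^*(t)$.

(c) The prior is MTP₂.

(d) The posterior law of every vector $(r(t_1),\dots,r(t_d))$ increases stochastically when a loss becomes a death, and decreases stochastically when a loss is added or postponed.

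Let $F_t$ and $q_t$ be the prior c.d.f. and quantile function of $r(t)$. We call the prior *regular* on a compact interval $J\subset(0,\infty)$ if

(i) $r$ is continuous in probability on $J$, and

(ii) the $F_t$, $t\in J$, have densities which are uniformly bounded on each compact subset of $(0,\infty)$.

Condition (i) permits jumps at random ages. For a process with independent increments, (ii) holds as soon as $r$ has a bounded density at the left end of $J$.

**THEOREM 3.2** If a prior with increasing paths is order preserving and regular on $J$, there is a single uniform random variable $U$ such that

$$r(t)=q_t(U)\quad\text{a.s., for each } t\in J. \tag{3.1}$$

A prior with increasing paths which is regular on every such $J$ is order preserving if and only if (3.1) holds with one $U$ for all $t>0$.

Thus the only regular priors that qualify are frailty models, in which one number ranks the possible hazard rates at all ages.

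**COROLLARY 3.1** Under the hypotheses of the first assertion of Theorem 3.2, consider two life distributions with continuous hazard rates whose difference takes both signs in $J$. At least one of them has a weak neighborhood of prior probability zero, so the posterior is inconsistent there.

**PROOF:** By (3.1) and left continuity, two independent paths are almost surely ordered throughout the interior of $J$. The difference of the two given cumulative hazards rises over one subinterval of $J$ and falls over another. This remains true when the distributions range over small enough weak neighborhoods. The product of the prior probabilities of those neighborhoods is therefore zero. ∎

For example, the hazard rates $2t$ and $1.128$, which Dykstra and Laud compare in their simulations, cross at $t=0.564$. No order preserving prior on increasing hazard rates which is regular around that age is consistent at both.

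Neither regularity condition can simply be dropped. Theorem 5.2 shows this for (i). For (ii), let $r$ be one plus a left continuous Poisson process. Its increments are independent and have log-concave probability functions, so it is MTP₂, yet independent paths can cross.

## 4. DECREASING AND OTHER HAZARD RATES

The shape of the paths matters little. In the next theorem, *delayed entry* means that a unit may be observed only from some positive age onward. The likelihood is still (2.2), with the corresponding $Y$. Both theorems are proved in Section 6.

**THEOREM 4.1** Statements (a)–(d) of Theorem 3.1 are also equivalent in each of the following cases.

1. The paths are decreasing.
2. For every $T$, the total variation $V_T$ of $r$ on $(0,T]$ satisfies $Ee^{cV_T}<\infty$ for some $c>0$.
3. The prior is any prior as defined in Section 2, and (a), (b) and (d) refer to samples with delayed entry.

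Case 2 includes mixtures of uniformly bounded kernels of uniformly bounded variation with respect to a gamma process of finite total shape.

**THEOREM 4.2** Let the prior be MTP₂ and regular on $J$. Suppose that for some $1\le p<2$,

$$\sup\sum_i E|r(t_i)-r(t_{i-1})|^p<\infty, \tag{4.1}$$

where the supremum is over all partitions of $J$. Then (3.1) holds.

The restriction on $p$ is sharp. Let $r$ be the exponential of a Brownian motion. It is MTP₂, since the normal transition density is. It is regular and satisfies (4.1) with $p=2$, but it does not satisfy (3.1).

## 5. THE EXTENDED GAMMA PRIOR

The prior $\Gamma(\alpha,\beta)$ is the law of $r(t)=\int_{[0,t)}\beta\,dZ$. Here $Z$ is a gamma process with left continuous shape function $\alpha$, and $\beta$ is bounded away from $0$ and $\infty$. We assume $\alpha(t)>0$ for $t>0$, so that the paths are positive.

**THEOREM 5.1** The prior $\Gamma(\alpha,\beta)$ is order preserving if and only if, on $(0,\infty)$, the function $\alpha$ grows only by jumps of size at least one.

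**PROOF:** Suppose the condition holds, and let $0<t_1<\dots<t_d$. Each increment $r(t_i)-r(t_{i-1})$, $i\ge2$, is zero or a finite sum of independent gamma variables with shapes at least one. After a small independent exponential variable is added, it has a log-concave density $f_i$. The joint density $f_1(y_1)\prod_{i\ge2}f_i(y_i-y_{i-1})$ is then MTP₂, where $f_1$ is the density of $r(t_1)$. Now use (P3) and Theorem 3.1.

If the condition fails, there are $0<s<t$ with $a=\alpha(t)-\alpha(s)\in(0,1)$. Put $V=r(s)$ and $D=r(t)-r(s)$. These are independent, $D$ is unbounded, and $P(D\le\epsilon)\ge c\epsilon^a$ for small $\epsilon$.

The Lévy measure of $V$ is infinite and absolutely continuous, so $V$ has a density (Sato (1999), Theorem 27.7). Choose $v$ at which $F_s$ and $F_t$ are differentiable and $F_s'(v)>0$. Then choose $u<v$ with $F_s(u)>0$. For $M=(v-\epsilon,v]$ with $\epsilon$ small, the MTP₂ property would give

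$$P(V\le u,\ V+D>v)\,P(V\in M,\ V+D\in M)\le P(V+D\in M)\,P(V\in M)=O(\epsilon^2).$$

The first factor on the left is a positive constant. The second is at least

$$P(v-\epsilon<V\le v-\epsilon/2)\,P(D\le\epsilon/2)\ge c'\epsilon^{1+a}.$$

Since $a<1$, this is a contradiction. ∎

**Example.** The first death is never good news. Given losses alone the posterior is extended gamma, and so has nonnegative covariances. The second death can be.

Take $\alpha(t)=t$ and $\beta\equiv2$. Let $N$ units all leave at time $x$, with $j$ of them dying, and write $\hat r_j$ for the estimate. Given $N$ losses, the posterior is $\Gamma(\alpha,\hat\beta)$ with

$$\hat\beta(s)=\frac{2}{1+2N(x-s)},\qquad s\le x.$$

For $t\le x$ put $\mu_k=\int_0^t\hat\beta^k\,ds$ and $m_k=\int_0^x\hat\beta^k\,ds$. Under this posterior, the joint cumulant of $r(t)$ and $k-1$ copies of $r(x)$ is $(k-1)!\,\mu_k$. Hence

$$\hat r_1(t)=\mu_1+\frac{\mu_2}{m_1},\qquad \hat r_2(t)=\mu_1+\frac{2m_1\mu_2+2\mu_3}{m_1^2+m_2}. \tag{5.1}$$

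Since $\hat\beta'=N\hat\beta^2$, we have $2\mu_3/\mu_2=\hat\beta(0)+\hat\beta(t)$. Therefore $\hat r_2(t)<\hat r_1(t)$ exactly when

$$\hat\beta(0)+\hat\beta(t)<m_2/m_1-m_1. \tag{5.2}$$

For $N=11$ and $x=1$, we have $m_1=(\ln 23)/11$ and $m_2=4/23$. The right side of (5.2) exceeds $0.325$, while the left side is below $0.317$ for $0<t\le0.65$. This is the reversal described in Section 1.

The relative drop can be arbitrarily large under the same prior. Let $x=N^{-1/2}$ and $t=x/2$. Then $\mu_k$, $m_1$ and $m_2$ have the exact orders $N^{-(k+1)/2}$, $N^{-1}\ln N$ and $N^{-1}$. By (5.1),

$$\hat r_2(t)/\hat r_1(t)=O(N^{-1/2}\ln N).$$

The priors allowed by Theorem 5.1 have only finitely many steps in a bounded interval. A nonparametric prior is obtained by letting the shape measure be counting measure on a dense set.

**THEOREM 5.2** Let $s_0=0,s_1,s_2,\dots$ be distinct and dense in $[0,\infty)$. Let $b_j>0$ with $\sum b_j<\infty$, and let the $\xi_j$ be independent standard exponential variables. The prior

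$$r(t)=\sum_{j:\,s_j<t}b_j\xi_j$$

is order preserving, and its marginal densities are bounded by $1/b_0$. For complete samples, its posterior is weakly consistent at every life distribution with a finite increasing hazard rate $r_0$ such that $E_0\ln^+r_0(X)<\infty$.

**PROOF:** Minkowski's inequality gives (2.1). The partial sums are MTP₂ by the proof of Theorem 5.1, and so is their limit. The density bound comes from the summand $b_0\xi_0$.

By the theorem of Schwartz (1965), weak consistency holds if every Kullback–Leibler neighborhood of the true law has positive prior probability. With $\bar F_0$ the true survival function, the divergence is

$$\int_0^\infty \bar F_0\,[\,r-r_0+r_0\ln(r_0/r)\,]\,dt. \tag{5.3}$$

Fix $T$ with $r_0(T)>0$. Partition $(0,T]$ at finitely many of the $s_j$, with mesh at most $\epsilon$. On each cell let $\bar r$ equal the value of $r_0$ at the right end, and let $\bar r=r_0(T)$ beyond $T$.

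The event that $\bar r\le r\le\bar r+\epsilon$ everywhere has positive probability. Indeed, it suffices that finitely many jumps lie in prescribed intervals and that the sum of the others is small. On this event (5.3) is at most

$$\epsilon\,[\,r_0(T)+E_0X\,]+E_0\big[\ln\{r_0(X)/r_0(T)\};\ X>T\big].$$

Here $E_0X<\infty$ because $r_0$ is increasing. Take $T$ large and then $\epsilon$ small. ∎

## 6. PROOFS OF THEOREMS

**PROOF OF THEOREM 3.1:** Clearly (d) implies (a), and (a) implies (b) by the remark after (2.3).

Assume (c). Let $\phi$ be a bounded continuous increasing function of finitely many values of $r$. Let $\psi$ be either $r(x)$ or $-\exp[-\int_x^{x'}r]$, where $0\le x<x'$. Statement (d) amounts to

$$E[L\phi\psi]\,E[L]\ge E[L\phi]\,E[L\psi]. \tag{6.1}$$

Inside the integrals replace $r(s)$ by $r(\lfloor ks\rfloor/k)$. Then replace each of the finitely many values $y$ of $r$ now involved by $\min(k,\lceil ky\rceil/k)$. The likelihood becomes a product of functions of single coordinates, so (6.1) holds by (P1) and (P2). Letting $k\to\infty$, with left continuity and (2.1), gives (d).

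It remains to show that (b) implies (c). We prove three claims.

*Claim 1.* Consider finitely many groups of units, where group $j$ has $B_j$ members, all leaving at time $x_j$. Let $Y$ be the total number at risk. Then

$$A(n)=E\Big[\prod_j r(x_j)^{n_j}\,e^{-\int Yr}\Big],\qquad 0\le n_j\le B_j,$$

is MTP₂ in $n$.

Let $e_j$ be the $j$th unit vector, and suppose $i\ne j$, $n_i<B_i$ and $n_j<B_j$. The ratio $A(n+e_j)/A(n)$ is $r^*(x_j)$ for the sample with death counts $n$ and with one loss omitted from group $j$. Changing a loss in group $i$ into a death gives, by (b),

$$A(n+e_i+e_j)\,A(n)\ge A(n+e_i)\,A(n+e_j).$$

Since $A>0$, the claim follows from (P1).

*Claim 2.* Fix $0<t_1<\dots<t_d=T$, an integer $N\ge1$, and a step function $w\ge0$ on $(0,T]$. Then

$$A_w(n)=E\Big[\prod_{l=1}^d r(t_l)^{n_l}\,e^{-\int_0^T wr}\Big],\qquad 0\le n_l\le N+1,$$

is MTP₂ in $n$.

The point is that $w$ need not be decreasing. We add many auxiliary units and sum over their deaths so as to cancel the unwanted exposure.

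Place $N+1$ units at each $t_l$. Take an integer $B\ge\max\{3,\ d(N+1),\ \sup w\}$ and put $\eta=(\ln B)^{-1/2}$. Define

$$x_1=T,\qquad x_{j+1}=\Big(x_j-\frac{\eta}{jB}\Big)^+.$$

Let $m$ be the last index with $x_m>0$. Comparison with the harmonic series gives

$$m\le e^{TB/\eta}. \tag{6.2}$$

Place an auxiliary group of $B$ units at each of $x_1,\dots,x_m$. On $I_j=(x_{j+1},x_j]$ we have $jB\le Y\le2jB$, and so

$$c_j=\int_{I_j}(Y-w)\,ds\in[0,2\eta].$$

Allow no deaths in the first auxiliary group. For $j<m$, give weight $c_j^k/k!$ to $k$ deaths in group $j+1$, and sum over $0\le k\le B$. By Claim 1 and (P1), the function $n\mapsto E[W\prod_l r(t_l)^{n_l}]$ is MTP₂, where

$$W=e^{-\int Yr}\prod_{j<m}\ \sum_{k=0}^{B}\frac{[c_jr(x_{j+1})]^k}{k!}.$$

Let $G_B(u)$ be the probability that a Poisson variable of mean $u$ is at most $B$. Then

$$W=e^{-\int wr}\,e^{-\Delta}\prod_{j<m}G_B\big(c_jr(x_{j+1})\big), \tag{6.3}$$

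where

$$\Delta=\sum_{j\le m}\int_{I_j}(Y-w)\,[r(s)-r(x_{j+1})]\,ds.$$

Since $r$ is increasing, $0\le\Delta\le2\eta\,r(T)$. Also $1-G_B(u)\le u^{B+1}/(B+1)!$. By (6.2), the product in (6.3) therefore differs from one by at most

$$\exp\big[TB\sqrt{\ln B}\,\big]\ \frac{[2\eta\,r(T)]^{B+1}}{(B+1)!}.$$

This tends to zero for each path as $B\to\infty$, because $\ln (B+1)!\sim B\ln B$. Thus $0\le W\le1$ and $W\to e^{-\int wr}$. Dominated convergence proves the claim.

*Claim 3.* The vector $(r(t_1),\dots,r(t_d))$ is MTP₂.

In Claim 2 take $w=\lambda_l/\epsilon$ on $(t_l-\epsilon,t_l]$ and $w=0$ elsewhere, and let $\epsilon\to0$. By left continuity,

$$A(n,\lambda)=E\prod_l r(t_l)^{n_l}e^{-\lambda_l r(t_l)} \tag{6.4}$$

is MTP₂ in $n$ for every $\lambda\in(0,\infty)^d$. Fix $n=(N,\dots,N)$. For $i\ne j$,

$$\frac{\partial^2\ln A(n,\lambda)}{\partial\lambda_i\,\partial\lambda_j}=\frac{A(n+e_i+e_j,\lambda)A(n,\lambda)-A(n+e_i,\lambda)A(n+e_j,\lambda)}{A(n,\lambda)^2}\ge0.$$

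So $A(n,\lambda)$ is also MTP₂ in $\lambda$.

We finish by Post–Widder inversion. Let $\zeta_1,\dots,\zeta_d$ be independent gamma variables with shape $N$ and scale one, independent of $r$. The vector $(\zeta_l/r(t_l))_l$ has the MTP₂ density

$$A(n,\lambda)\prod_l\frac{\lambda_l^{N-1}}{(N-1)!}.$$

Reversing the order of every axis preserves the defining inequality, and the Jacobian of a coordinatewise map is a product of functions of single coordinates. Hence $(Nr(t_l)/\zeta_l)_l$ has an MTP₂ density. Let $N\to\infty$ and apply (P3). ∎

**PROOF OF THEOREM 4.1:** Increasing paths were used only in Claim 2.

In cases 1 and 2, attach the weights $c_j^k/k!$ to group $j$, for all $j\le m$. Then (6.3) holds with the product over $j\le m$ and with $r(x_j)$ in place of $r(x_{j+1})$, both there and in $\Delta$. The product tends to one as before, with $\sup_{t\le T}r(t)$ in place of $r(T)$, and $|\Delta|\le2\eta V_T\to0$. In case 1 we have $\Delta\ge0$, so $W\le1$. In case 2 we have $W\le e^{cV_T/2}$ for large $B$, and the Cauchy–Schwarz inequality supplies the domination.

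In case 3, Claim 2 is not needed. For each $l$, observe $\lceil\lambda_l/\epsilon\rceil$ units on $(t_l-\epsilon,t_l]$. Apply Claim 1 and let $\epsilon\to0$ to see that (6.4) is MTP₂ in $n$. The rest of Claim 3 is unchanged. ∎

Theorem 4.2 rests on two lemmas. The first says that a totally positive sequence with fixed marginals can move only diffusively. For standardized normal vectors, the corresponding fact follows from the inequality $\rho_{13}\ge\rho_{12}\rho_{23}$ for MTP₂ correlations (see Karlin and Rinott (1983)). In form, the lemma resembles the Markov type inequality of Ball (1992) for reversible chains. Neither reversibility nor the Markov property is assumed here.

**LEMMA 6.1** Let $(U_0,\dots,U_n)$ be MTP₂ with uniform marginals on $[0,1]$, and let $g$ be continuous and increasing on $[0,1]$. Then

$$E[g(U_n)-g(U_0)]^2\le8\sum_{i=1}^nE[g(U_i)-g(U_{i-1})]^2. \tag{6.5}$$

**PROOF:** By replacing $U_i$ with $\lceil kU_i\rceil/k$ and letting $k\to\infty$ at the end, we may assume that the common marginal has finite support. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of this marginal. Let $Q$ denote the sum in (6.5), and write $\Delta_if=f(U_i)-f(U_{i-1})$. Define

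$$f_0=g,\qquad f_i(u)=E[f_{i-1}(U_{i-1})\mid U_i=u].$$

Applying (P2) conditionally on $U_i\in\{u,u'\}$ shows inductively that every $f_i$ is increasing. Applying it conditionally on $U_i$ gives

$$E[f_{i-1}(U_{i-1})g(U_n)]\ge E[f_i(U_i)g(U_n)].$$

Hence $E[g(U_0)g(U_n)]\ge\langle f_n,g\rangle$. With $\theta=\langle g-f_n,g\rangle$, this reads

$$E[g(U_n)-g(U_0)]^2\le2\theta. \tag{6.6}$$

For increasing $f$ and $h$, set

$$\mathcal E_i(f,h)=\langle f,h\rangle-E[f(U_{i-1})h(U_i)].$$

This is nonnegative by the rearrangement inequality. Moreover,

$$\mathcal E_i(f,h)+\mathcal E_i(h,f)=E[\Delta_if\,\Delta_ih],\qquad \mathcal E_i(f_{i-1},h)=\langle f_{i-1}-f_i,h\rangle.$$

It follows that

$$\|f_{i-1}\|^2-\|f_i\|^2=\mathcal E_i(f_{i-1},f_{i-1})+\mathcal E_i(f_{i-1},f_i)\ge\tfrac12E(\Delta_if_{i-1})^2.$$

Since $\|g\|^2-\|f_n\|^2=2\theta-\|g-f_n\|^2$, summation yields

$$\sum_iE(\Delta_if_{i-1})^2\le4\theta.$$

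By the Cauchy–Schwarz inequality,

$$\theta=\sum_i\mathcal E_i(f_{i-1},g)\le\sum_iE[\Delta_if_{i-1}\,\Delta_ig]\le(4\theta Q)^{1/2}.$$

Thus $\theta\le4Q$, and (6.6) completes the proof. ∎

The second lemma controls large steps. Its idea, that total positivity keeps one path from leaping over another, goes back for Markov processes to Karlin and McGregor (1959).

**LEMMA 6.2** Let $(U,V)$ be MTP₂ with uniform marginals on $[0,1]$, and put $\gamma=2(E|V-U|)^{1/2}$. For $0<\epsilon<1/2$ let $g(u)=\min\{\max(u,\epsilon),1-\epsilon\}$. Then for $1\le p<2$,

$$E[g(V)-g(U)]^2\le4(12\gamma)^{2-p}\,E|g(V)-g(U)|^p. \tag{6.7}$$

**PROOF:** We may assume $\gamma>0$. For every $u$,

$$P(U\le u<V)\le\gamma/2+P(|V-U|>\gamma/2)\le\gamma,$$

and the same holds with $U$ and $V$ interchanged.

Put $\pi(u,x)=P(U\le u,\ V>u+x)$. Suppose $x\ge12\gamma$ and $0\le u\le1-x$, and let $M=(u+x/2,u+x]$. Total positivity gives

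$$\pi(u,x)\,P(U\in M,V\in M)\le P(U\le u,V\in M)\,P(U\in M,V>u+x)\le\gamma\,\pi(u,x/2).$$

Also $P(U\in M,V\in M)\ge x/2-2\gamma\ge4\gamma$. Hence $\pi(u,x)\le\pi(u,x/2)/4$.

Let $D=[g(V)-g(U)]^+$ and

$$S(x)=E(D-x)^+=\int_\epsilon^{1-\epsilon-x}\pi(u,x)\,du,$$

the integral being zero when its range is empty. For $x\ge12\gamma$ we have $S(x)\le S(x/2)/4$. Consequently $\int_{12\gamma}^\infty S\le\frac12\int_0^\infty S$, and

$$ED^2=2\int_0^\infty S\le4\int_0^{12\gamma}S\le4E[D\min(D,12\gamma)]\le4(12\gamma)^{2-p}ED^p.$$

Adding the same inequality with $U$ and $V$ interchanged gives (6.7). ∎

**PROOF OF THEOREM 4.2:** For $t\in J$ put $U_t=F_t(r(t))$. This process has uniform marginals and is MTP₂ by (P3). By (i) and the continuity of each $F_t$, the map $t\mapsto F_t$ is continuous in the supremum norm. Hence $t\mapsto U_t$ is uniformly continuous in $L^1$ on $J$.

Fix $\epsilon$, and take $g$ as in Lemma 6.2. By (i), the laws $F_t$, $t\in J$, are tight in $(0,\infty)$. By (ii), the functions $h_t=g\circ F_t$ then have a common Lipschitz constant $K$. Almost surely $r(s)=q_s(U_s)$ and $g(U_s)=h_t(q_t(U_s))$, so

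$$|g(U_t)-g(U_s)|\le K|r(t)-r(s)|+K|q_s(U_s)-q_t(U_s)|.$$

The quantile coupling minimizes the $L^p$ distance between two laws on the line. Therefore

$$E|g(U_t)-g(U_s)|^p\le(2K)^p\,E|r(t)-r(s)|^p. \tag{6.8}$$

Now let $s=t_0<\dots<t_n=t$ lie in $J$, and put

$$\gamma=2\max_i\big(E|U_{t_i}-U_{t_{i-1}}|\big)^{1/2}.$$

Combining (6.5), (6.7) and (6.8),

$$E[g(U_t)-g(U_s)]^2\le32\,(2K)^p\,(12\gamma)^{2-p}\sum_iE|r(t_i)-r(t_{i-1})|^p.$$

As the mesh tends to zero, $\gamma\to0$, while the sum stays bounded by (4.1). Thus $g(U_t)=g(U_s)$ a.s. Letting $\epsilon\to0$ gives $U_t=U_s$ a.s., which is (3.1). ∎

**PROOF OF THEOREM 3.2:** An order preserving prior with increasing paths is MTP₂ by Theorem 3.1. It satisfies (4.1) with $p=1$, because the sum telescopes. Theorem 4.2 now gives (3.1). If the prior is regular on every $J$, then $U=F_1(r(1))$ serves for all $t$.

Conversely, suppose (3.1) holds for all $t$. In any finite grid the cells of positive probability are then totally ordered, so the prior is MTP₂. By Theorem 3.1 it is order preserving. ∎
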